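# How inconsistent can the maximum spacings estimator be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximizer of the product of spacings is consistent over the convex distribution functions and over all distribution functions, but not over the intermediate class of star-shaped distribution functions. We ask which limits can occur when the class is varied. Let the sampling density $f_0$ be positive on $[0,1]$. We show that a distribution with density $q$ is the almost sure limit of the estimator over some convex class containing the sampling distribution if and only if $\int f_0^2/q\le 4/\pi$. Over any such class the uniform error is asymptotically at most $\frac12\sqrt{4/\pi-1}\approx0.261$, and this bound is attained. We also determine the absolutely continuous limits for convex classes that lie between two of the three classes above, when the smaller one contains the sampling distribution. For spacings of order $k\to\infty$ with $k=o(n)$, the worst error over convex classes, measured at the order statistics used, is asymptotic to $1/(4\sqrt k)$.

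**Keywords** Asymptotic bias · Inconsistency · Maximum (smoothed) likelihood · Shape constrained estimation · Spacings · Star-shaped distribution

## 1 Introduction

When a class of distributions is large, the likelihood tends to reward fitting the accidents of the sample. Cheng and Amin (1983) and Ranneby (1984) proposed a remedy for univariate data: replace the density at an observation by the probability of the interval between that observation and the previous one. The resulting criterion is bounded from above and needs no dominating measure. Sufficient conditions for consistency of its maximizer, with applications to monotone hazard rates and unimodal densities, are given by Shao and Hahn (1999) and Shao (2001).

The remedy does not always work. A distribution function $F$ on $[0,1]$ is *star-shaped* if $F(x)/x$ is nondecreasing. For uniformly distributed data, the star-shaped distribution function that maximizes the product of the point masses at the observations converges to $x^2$ (Barlow et al. 1972). Jongbloed (2009) showed that the product of spacings gives the limit $x^{1+1/e}$, which is better but still wrong. He also pointed out that the same criterion is consistent over a smaller class, the convex distribution functions, and over a larger one, all distribution functions. Wrong limits of likelihood-based estimators have been identified in other specific models by Boyles et al. (1985) and Maathuis and Wellner (2008).

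This raises a question that does not seem to have been asked. What else can happen between the two consistent classes, and how wrong can the limit be? We consider all classes that contain the sampling distribution $F_0$ and are convex, in the sense of being closed under mixing.

For the point mass likelihood there is no useful bound. Consider the convex class of all $(1-t)F_0+t\{\epsilon G+(1-\epsilon)\delta_1\}$, where $t\in[0,1]$, $G$ is arbitrary and $F_0$ is continuous. The maximizer takes $t=1$ and $G$ equal to the empirical distribution function, so its uniform error tends to $1-\epsilon$. For the spacings likelihood, we show that there is a sharp universal bound, and that the absolutely continuous limits can be described exactly.

In Sect. 2 we introduce the estimator, based on spacings of order $k$, for data with a positive density on $[0,1]$. In Sect. 3 we characterize the possible limits for fixed $k$. For $k=1$ and no restriction on the convex class, the absolutely continuous limits fill a chi-square ball of radius $4/\pi-1$. For uniform data, the classes between the convex and the star-shaped distribution functions produce the limit $x^\alpha$ precisely for $1\le\alpha\le\alpha_*\approx1.458$. Since $1+1/e\approx1.368$, adding correct information to the star-shaped model can increase the bias. In Sect. 4 we treat nonconvex classes and let $k$ tend to infinity. Sect. 5 discusses the scope of the results.

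## 2 The spacings likelihood and its cell limits

Throughout, $X_1,X_2,\ldots$ are i.i.d. with distribution function $F_0$ on $[0,1]$, having a strictly positive density $f_0$. We identify distribution functions with measures. Write $\mathcal D$ for the class of all distribution functions on $[0,1]$ and $\mathcal S$ for the star-shaped ones. Write $\mathcal C$ for those that vanish at $0$ and are convex on $[0,1)$. The classes $\mathcal C\subset\mathcal S\subset\mathcal D$ are convex and weakly compact. The members of $\mathcal S$ are the functions $xG(x)$ with $G\in\mathcal D$.

Let $n=mk$, with $k\ge1$ fixed until Theorem 3. Put $z_0=0$ and $z_j=X_{(jk)}$, and call $I_j=(z_{j-1},z_j]$ the $j$th *cell*. The log likelihood is

$$
\ell_n(F)=\frac1m\sum_{j=1}^m\log\{mF(I_j)\}.
$$

Up to normalization, $k=1$ gives the minimally smoothed likelihood of Jongbloed (2009), and larger $k$ gives the criterion of his Theorem 4. He leaves the right endpoint of the support free. Fixing it at $1$ multiplies his star-shaped fitted values by $z_m\to1$.

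An *estimator over* a class $\mathcal F\ni F_0$ is any sequence $\hat F_n\in\mathcal F$ with $\ell_n(\hat F_n)\ge\sup_{\mathcal F}\ell_n-o(1)$. Exact maximizers are a special case.

Write $V_j=mF_0(I_j)$. Let $X$ and $V$ be independent, with $X\sim F_0$ and $V$ gamma distributed with shape $k$ and mean one. The following lemma is a version of the classical law of large numbers for spacings (cf. Darling 1953).

**Lemma 1** *With probability one, $z_m\to1$, $\max_j|I_j|\to0$, the empirical distribution of the pairs $(z_j,V_j)$ converges weakly to the distribution of $(X,V)$, and $\ell_n(F_0)\to E\log V$.*

*Proof* For each $n$,

$$
(V_1,\ldots,V_m)=^d(Y_1,\ldots,Y_m)/\theta,\qquad \theta=\frac1m\Big(\sum_{j=1}^mY_j+\frac{Y_0}k\Big),\tag{1}
$$

where $Y_1,\ldots,Y_m$ are independent copies of $V$ and $Y_0$ is an independent standard exponential variable. Let $g$ be a bounded Lipschitz function or the logarithm, and let $0<t\le1$. By fourth moment bounds, the probabilities that $m^{-1}\sum_{j\le tm}g(V_j)$ deviates from $tEg(V)$ by more than a given $\epsilon>0$ are summable in $m$. Now use the Borel–Cantelli lemma, the Glivenko–Cantelli theorem and the continuity of $F_0^{-1}$. □

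Up to the end of Sect. 3 we work on the event of Lemma 1, and all arguments are deterministic.

Let $R_n$ be measures on $[0,1]$ with bounded total mass, and put $\eta_j=mR_n(I_j)$. The empirical distributions of $(z_j,V_j,\eta_j)$ are tight. If they converge along a subsequence to the distribution of $(X,V,\eta)$, we call $\eta$ a *cell limit* of $R_n$. For several sequences we take joint cell limits. This is the Young measure construction from the calculus of variations (see Ball 1989).

Define $v_n(x)=V_j$ on $I_j$ and $v_n(x)=\infty$ outside the cells. Call a function $g(x,v)\ge0$ *regular* if it is measurable in $x$, continuous in $v\in[0,\infty]$, and

$$
\|g\|_*=\int\sup_v|g(x,v)|\,dF_0(x)<\infty.
$$

**Lemma 2** *Let $\eta$ be a cell limit of $R_n$. Along the corresponding subsequence, (i) and (ii) hold.*

*(i) If $R_n\to R$ weakly, then $E[\eta;X\in B]\le R(B)$ for all Borel sets $B$.*

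*(ii) $\limsup\ell_n(R_n)\le E\log\eta$. If $R_n(I_j)\ge\epsilon F_0(I_j)$ for all $j$ and a fixed $\epsilon>0$, then $\ell_n(R_n)\to E\log\eta$.*

*(iii) If $g$ is regular, the measures $g(x,v_n(x))\,dF_0(x)$ have cell limit $Vg(X,V)$. Their distribution functions converge uniformly to $x\mapsto E[Vg(X,V);X\le x]$.*

*Proof* For continuous $g\ge0$, Fatou's lemma for weak convergence gives

$$
E[\eta g(X)]\le\liminf\frac1m\sum_j\eta_jg(z_j)\le\int g\,dR.
$$

This proves (i).

Since the $\eta_j$ have bounded average, $\log^+\eta_j$ is uniformly integrable under the empirical distributions. This gives the first part of (ii). By Lemma 1, $\log^-V_j$ is uniformly integrable as well, which gives the second part.

If $g$ is jointly continuous, then $m\int_{I_j}g(x,V_j)\,dF_0(x)=V_j\{g(z_j,V_j)+o(1)\}$ uniformly in $j$. The $V_j$ are uniformly integrable because their average tends to $EV$. Hence (iii) holds for such $g$, the uniformity following from continuity of the limit. Jointly continuous functions are dense in $L^1(F_0;C[0,\infty])$. Replacing $g$ by $g'$ changes the measures in total variation, and $Vg(X,V)$ in $L^1$, by at most $\|g-g'\|_*$. So (iii) holds in general. □

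In particular, a fixed measure with Lebesgue density $r$ has cell limit $Vr(X)/f_0(X)$.

The next lemma contains the familiar gradient inequality for convex models (Lindsay 1983; Patilea 2001). We write $\rho(t)=t-1-\log t\ge0$.

**Lemma 3** *Let $\mathcal F\ni F_0$ be convex. There are numbers $\eta_j^*>0$ such that*

$$
\frac1m\sum_{j=1}^m\frac{mF(I_j)}{\eta_j^*}\le1\quad\text{for all }F\in\mathcal F.\tag{2}
$$

*For every estimator over $\mathcal F$, the arrays $m\hat F_n(I_j)$ and $\eta_j^*$ have the same cell limits. For an exact maximizer they are equal.*

*Proof* Let $\eta^*$ maximize $\sum_j\log\eta_j$ over the closure of $\{(mF(I_j))_j:F\in\mathcal F\}$. Differentiating along segments gives (2). By (2),

$$
\frac1m\sum_j\rho\big(m\hat F_n(I_j)/\eta_j^*\big)\le\sup_{\mathcal F}\ell_n-\ell_n(\hat F_n).
$$

The right hand side tends to zero, and it vanishes for an exact maximizer. □

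## 3 Characterization of the possible limits

Over $\mathcal D$, the maximizer gives all cells the same mass, so $\eta$ is constant in $V$. For a fixed density, $\eta$ is proportional to $V$. Inequality (2) with $F=F_0$ requires $E[V/\eta]\le1$, and the way to achieve this with the least mass is to take $\eta$ proportional to $\sqrt V$. It turns out that these three types of behavior suffice to describe the possible limits.

Fix a lower class and an upper class,

$$
\mathcal L\in\{\{F_0\},\mathcal C,\mathcal S\},\qquad\mathcal U\in\{\mathcal S,\mathcal D\},\qquad F_0\in\mathcal L\subset\mathcal U.
$$

Let $Q\in\mathcal D$, and let $q$ be the Lebesgue density of its absolutely continuous part. A *profile* for $Q$ is a strictly positive function

$$
\xi(x,v)=\max\{a(x),\,c(x)\sqrt v,\,b(x)v\},\qquad 0<x<1,\ v>0,
$$

with measurable $a,b,c\ge0$, that meets the following three requirements:

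- $f_0(x)E\xi(x,V)=q(x)$ almost everywhere;
- $b(x)=Q(x)/(xf_0(x))$ if $\mathcal U=\mathcal S$, and $b=0$ if $\mathcal U=\mathcal D$;
- $a=0$ unless $\mathcal L=\mathcal S$.

Put $w(x)=E[V/\xi(x,V)]$. The profile is *admissible* if it satisfies the one condition below that corresponds to $\mathcal L$:

$$
\int_0^1w(x)f_0(x)\,dx\le1\qquad(\mathcal L=\{F_0\}),\tag{3}
$$

$$
\int_u^1w(x)\,dx\le1-u\quad\text{for all }u\in(0,1)\qquad(\mathcal L=\mathcal C),\tag{4}
$$

$$
\frac u{a(u)}+\int_u^1w(x)\,dx\le1\quad\text{for all }u\in(0,1)\qquad(\mathcal L=\mathcal S).\tag{5}
$$

If $\mathcal L\ne\mathcal S$, the profile is determined by $Q$ whenever it exists. Then (3) and (4) are explicit conditions on $Q$.

**Theorem 1** *(i) Let $\mathcal F$ be convex with $\mathcal L\subset\mathcal F\subset\mathcal U$. With probability one, every weak limit point of every estimator over $\mathcal F$ has an admissible profile.*

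*(ii) Let $Q$ be absolutely continuous and have an admissible profile. Then there is a weakly compact convex class $\mathcal F$ with $\mathcal L\subset\mathcal F\subset\mathcal U$, on which $\ell_n$ attains its maximum, such that with probability one every estimator over $\mathcal F$ converges uniformly to $Q$.*

*Proof of (i)* Pass to a subsequence along which $\hat F_n\to Q$ weakly and $\hat F_n$ has cell limit $\eta$, jointly with the cell limit $V/f_0(X)$ of Lebesgue measure. By Lemma 2(i),

$$
f_0(X)E[\eta\mid X]\le q(X).\tag{6}
$$

Inequality (2) with $F=F_0$ and Fatou's lemma give $E[V/\eta]\le1$. In particular $\eta>0$, so $q>0$ almost everywhere. Define

$$
W(u)=E\Big[\frac V{f_0(X)\eta};X>u\Big]=\int_u^1E[V/\eta\mid X=x]\,dx.
$$

If $\mathcal L=\mathcal C$, taking $F$ uniform on $[u,1]$ in (2) gives $W(u)\le1-u$ in the same way.

If $\mathcal L=\mathcal S$, take $F(x)=x1\{x\ge z_j\}$ in (2). This gives

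$$
\frac{z_j}{\eta_j^*}+\frac1m\sum_{i>j}\frac{m|I_i|}{\eta_i^*}\le1 .
$$

For fixed $u$ and all $z_j<u$, the second term is bounded below by the corresponding sum over $z_i>u$, whose lower limit is at least $W(u)$. Hence $X/\eta\le1-W(u)$ almost surely on $\{X<u\}$. Letting $u$ decrease to $X$ through the rationals, we get $X/\eta\le1-W(X)$. So $W<1$ on $(0,1)$ and $\eta\ge a(X)$, where we define $a(x)=x/(1-W(x))$.

If $\mathcal U=\mathcal S$, then $\hat F_n(I_j)\ge|I_j|\hat F_n(z_{j-1})/z_{j-1}$ for $j\ge2$. In the limit this gives $\eta\ge b(X)V$.

Thus $\eta\ge\max\{a(X),b(X)V\}$ in all cases. By (6) and continuity, for almost every $x$ there is a largest $c(x)\ge0$ with $f_0(x)E\xi(x,V)=q(x)$. This defines a profile. We claim that

$$
w(X)\le E[V/\eta\mid X].\tag{7}
$$

Where $c(X)=0$, we have $\eta\ge\xi(X,V)$, and (6) forces equality. Where $c(X)>0$, the value $\xi(X,V)$ minimizes $t\mapsto V/t+t/c(X)^2$ over $t\ge\max\{a(X),b(X)V\}$. Therefore

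$$
V/\xi+\xi/c^2\le V/\eta+\eta/c^2 .
$$

Taking conditional expectations and using (6) proves (7). Conditions (3), (4) and (5) now follow from $E[V/\eta]\le1$, from $W(u)\le1-u$ and from the definition of $a$, respectively. □

*Proof of (ii)* We first construct the class. Put $p(x,v)=\xi(x,v)/v$, which is nonincreasing in $v$ with $p(x,\infty)=b(x)$. For $v>0$ and $t\ge0$, define

$$
\Psi(x,v)=\int_v^\infty\frac{\partial_s\log\xi(x,s)}s\,ds,\qquad
\Phi(x,t)=\sup_{v>0}\Big\{\frac t{\xi(x,v)}-\Psi(x,v)\Big\}.
$$

Since $0\le\partial_s\log\xi\le1/s$, the function $\Psi$ is continuous and nonincreasing in $v$, with $0\le\Psi\le1/v$. The function $\Phi(x,\cdot)$ is convex, nondecreasing and lower semicontinuous, with $\Phi(x,0)=0$. The expression in braces has $v$-derivative $(\partial_v\xi)(p-t)/\xi^2$. For $t=p(x,v_0)$ it is therefore maximal at $v=v_0$, and so

$$
\Phi(x,p(x,v))=1/v-\Psi(x,v).\tag{8}
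$$

Put $K=E[V\Phi(X,p(X,V))]=1-E[V\Psi(X,V)]$.

We have $E[Vp(X,V)]=\int q=1$. By de la Vallée Poussin's theorem there is a convex nondecreasing $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(t)/t\to\infty$ and $E[V\Theta(p(X,V))]\le1$. Let $\mathcal E$ consist of the distributions in $\mathcal U$ of the form $h\,dF_0+(1-\int h\,dF_0)\delta_1$, where

$$
h\ge0,\qquad\int h\,dF_0\le1,\qquad\int\Theta(h)\,dF_0\le2,\qquad\int\Phi(x,h(x))\,dF_0(x)\le K.\tag{9}
$$

Let $\mathcal F$ be the convex hull of $\mathcal L\cup\mathcal E$.

The functions satisfying (9) form a convex, closed and uniformly integrable subset of $L^1(F_0)$, which is therefore weakly compact. Hence $\mathcal E$ and $\mathcal F$ are weakly compact. Members of $\mathcal E$, $\mathcal C$ and $\{F_0\}$ have no atoms in $[0,1)$, and the vectors $(F(z_j))_j$ with $F\in\mathcal S$ form a polytope. So the vectors of cell probabilities of members of $\mathcal F$ form a compact set, and $\ell_n$ attains its maximum.

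*Step 1. Every cell limit $\eta$ of a sequence $R_n\in\mathcal F$ satisfies*

$$
E[\eta/\xi(X,V)]\le1.\tag{10}
$$

By passing to joint cell limits, it suffices to treat sequences in $\mathcal L$ and sequences in $\mathcal E$.

For $\mathcal L=\{F_0\}$, inequality (10) is (3).

For $\mathcal L=\mathcal C$, we may assume that the nondecreasing densities of $R_n$ converge in $L^1[0,t]$, for every $t<1$, to a nondecreasing $r$ with $\int r\le1$. Then $\eta=Vr(X)/f_0(X)$. The function $r$ is a nonnegative mixture of indicators of intervals $(u,1)$, so (4) gives $E[\eta/\xi]=\int rw\le\int r\le1$.

For $\mathcal L=\mathcal S$, write $R_n(x)=xG_n(x)$, so that $dR_n=G_n(x)\,dx+x\,dG_n(x)$. We may assume that $G_n\to G$ weakly, and hence in $L^1$. The first part then has cell limit $VG(X)/f_0(X)$. Apply Lemma 2(i) to the second part and use $\xi\ge a$. This gives

$$
E[\eta/\xi]\le\int_0^1G(x)w(x)\,dx+\int_{(0,1)}\frac u{a(u)}\,dG(u)\le1,
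$$

where the last step uses Fubini's theorem and (5).

Finally, let $R_n\in\mathcal E$ correspond to $h_n$. For every bounded regular $g$,

$$
E[\eta g(X,V)]\le\liminf\int g(x,v_n(x))h_n(x)\,dF_0(x).\tag{11}
$$

For jointly continuous $g$ this is Fatou's lemma, since the point $1$ lies in no cell. A bounded regular $g$ is a $\|\cdot\|_*$-limit of uniformly bounded, nonnegative, jointly continuous functions. The inequality passes to this limit because $\eta$ is integrable and the $h_n$ are uniformly integrable.

Take $g(x,v)=\min\{N,1/\xi(x,v\vee N^{-1})\}$. By the definition of $\Phi$,

$$
g(x,v)h_n(x)\le\Phi(x,h_n(x))+\Psi(x,v\vee N^{-1}).
$$

By (9) and Lemma 2(iii), the right hand side of (11) is at most $K+E[V\Psi(X,V)]=1$. Letting $N\to\infty$ proves (10).

Taking $R_n=F_0$ in (10) and recalling that $E\xi(X,V)=1$, we see that $\log\xi(X,V)$ is integrable.

*Step 2. We have $\liminf_n\sup_{\mathcal F}\ell_n\ge E\log\xi(X,V)$.*

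For $0<\delta<1$, put

$$
p_\delta(x,v)=(1-\delta)1\{x>\delta\}\,p(x,v\vee\delta),\qquad h_n(x)=p_\delta(x,v_n(x)).
$$

The functions $p(x,v\vee\delta)$ and $\Theta(p(x,v\vee\delta))$ are regular. Indeed, $p(x,\delta)E[V;V\le\delta]\le E[Vp(x,V)]$, and the same holds with $\Theta(p)$ in place of $p$. By (8), the function $\Phi(x,p(x,v\vee\delta))$ is regular too.

By Lemma 2(iii), $H_n(x)=\int_0^xh_n\,dF_0$ converges uniformly to a function that is at most $(1-\delta)(Q(x)-Q(\delta))$ on $[\delta,1]$. Since $Q(\delta)>0$, we have $H_n\le(1-\delta)Q$ for large $n$. If $\mathcal U=\mathcal S$, then for almost all $x>\delta$,

$$
H_n'(x)\ge(1-\delta)f_0(x)b(x)=(1-\delta)Q(x)/x\ge H_n(x)/x,
$$

so $H_n(x)/x$ is nondecreasing.

Lemma 2(iii) and the convexity of $\Phi$ also give

$$
\limsup\int\Theta(h_n)\,dF_0\le1,\qquad\limsup\int\Phi(x,h_n)\,dF_0\le(1-\delta)K.
$$

If $K=0$, then (8) vanishes identically in $v$ for almost all $x$, and the last integral is zero for every $n$. Hence, for large $n$, the function $h_n$ satisfies (9) and defines a member $R_n$ of $\mathcal E$.

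Apply Lemma 2(ii) and (iii) to $(1-\epsilon)R_n+\epsilon F_0\in\mathcal F$. We obtain

$$
\liminf_n\sup_{\mathcal F}\ell_n\ge E\log\{(1-\epsilon)Vp_\delta(X,V)+\epsilon V\}.
$$

As $\delta\downarrow0$, the right hand side increases to a limit that is at least $\log(1-\epsilon)+E\log\xi(X,V)$. Now let $\epsilon\downarrow0$.

*Step 3.* Let $\eta$ be a cell limit of an estimator over $\mathcal F$. By Step 2 and Lemma 2(ii), $E\log\eta\ge E\log\xi(X,V)$. Together with (10), this gives $E\rho(\eta/\xi)\le0$, so $\eta=\xi(X,V)$. By Lemma 2(i), every weak limit point $R$ of the estimator therefore satisfies

$$
R(B)\ge E[\xi(X,V);X\in B]=Q(B)
$$

for all Borel sets $B$. Both are probability measures, so $R=Q$. The convergence is uniform because $Q$ is continuous. □

We now specialize the theorem. Define

$$
\kappa_k=\frac1{(E\sqrt V)^2}=\frac{k\,\Gamma(k)^2}{\Gamma(k+\frac12)^2},\qquad\beta_k=\frac12\sqrt{\kappa_k-1}.
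$$

Thus $\kappa_1=4/\pi$ and $\beta_1\approx0.261$. We call $Q$ *attainable* in a family of classes if the estimator converges to $Q$ almost surely for some class in that family.

**Corollary 1** *Let $Q$ have density $q$.*

*(i) $Q$ is attainable among the convex classes containing $F_0$ if and only if*

$$
\int_0^1\frac{f_0^2}q\le\kappa_k.\tag{12}
$$

*(ii) If $F_0\in\mathcal C$, then $Q$ is attainable among the convex classes containing $\mathcal C$ if and only if $\int_u^1f_0/q\le\kappa_k(1-u)$ for all $u\in(0,1)$.*

*Moreover, for every convex class containing $F_0$,*

$$
\limsup_{n\to\infty}\|\hat F_n-F_0\|_\infty\le\beta_k\quad\text{almost surely.}
$$

*For some such class the error converges to $\beta_k$. If $F_0$ is uniform, this class can be taken to contain $\mathcal C$.*

*Proof* For $\mathcal U=\mathcal D$ and $a=0$, the profile is $\xi=\sqrt{\kappa_kv}\,q/f_0$, and $w=f_0/(\kappa_kq)$. So (i) and (ii) are conditions (3) and (4).

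By Theorem 1(i), every weak limit point $Q$ satisfies (12), with $q$ the density of its absolutely continuous part. Applying the Cauchy–Schwarz inequality on $[0,x]$ and on $(x,1]$ gives

$$
\kappa_k\ge\frac{F_0(x)^2}{Q(x)}+\frac{(1-F_0(x))^2}{1-Q(x)}\ge1+4(F_0(x)-Q(x))^2.
$$

Since $F_0$ is continuous, the bound on the uniform error follows.

For equality, choose $x_0$ with $F_0(x_0)=\frac12+\beta_k$. Take $q=f_0/(1+2\beta_k)$ to the left of $x_0$ and $q=f_0/(1-2\beta_k)$ to the right. Then (12) holds with equality and $Q(x_0)=\frac12$. If $F_0$ is uniform, $1/q$ is nonincreasing, so the condition in (ii) holds as well. □

The classes behind this corollary are simple. Here $\Phi(x,t)=t^2/(2c(x)^2)$ and $K=\frac12$. The last constraint in (9) then says that the Lebesgue density $f=hf_0$ lies in the ellipsoid $\int(f/q)^2\,dF_0\le\kappa_k$.

For $\mathcal L=\mathcal U=\mathcal S$ there is only one class, so Theorem 1 identifies the limit. Jongbloed (2009) proved the uniform case of the next result for $k=1$, in probability, and stated it for power distributions.

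**Corollary 2** *Let $F_0\in\mathcal S$ and $r(x)=xf_0(x)/F_0(x)$. Every estimator over $\mathcal S$ converges uniformly, with probability one, to $F_0T$, where*

$$
T(x)=\exp\Big(-\int_x^1\frac{E(V-r(t))_+}t\,dt\Big).
$$

*For $k=1$, the numerator in the integral is $e^{-r(t)}$.*

*Proof* Let $Q=F_0T$, $a=T$ and $c=0$. Then $b=T/r$ and $\xi=T\max\{1,v/r\}$. Hence

$$
f_0E\xi=f_0T+\frac{F_0T}xE(V-r)_+=Q',\qquad w=\frac{1-E(V-r)_+}T=\Big(\frac xT\Big)'.
$$

So $\xi$ is a profile for $Q$, and (5) holds with equality. □

The next corollary places the exponent $1+1/e$ among the other possible ones. Write $J(t)=\int_0^te^{-s^2}ds$.

**Corollary 3** *Let $F_0$ be uniform, $k=1$ and $\alpha>0$. The distribution function $x^\alpha$ is attainable among the convex classes*

*(i) containing $F_0$, if and only if $|\alpha-1|\le\sqrt{1-\pi/4}\approx0.463$;*

*(ii) containing $\mathcal C$, if and only if $\pi/4\le\alpha\le1+\sqrt{1-\pi/4}$;*

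*(iii) between $\mathcal C$ and $\mathcal S$, if and only if $1\le\alpha\le\alpha_*$.*

*Here $\alpha_*=2-J(t_*)/t_*\approx1.458$, where $t_*\approx1.594$ is the positive solution of $(t+1/t)J(t)+e^{-t^2}=2$.*

*Proof* We have $\int1/q=1/(\alpha(2-\alpha))$ for $\alpha<2$, and the integral is infinite otherwise. This gives (i). The average of $1/q$ over $(u,1)$ is largest as $u\downarrow0$ if $\alpha\ge1$, and as $u\uparrow1$ if $\alpha<1$. This gives (ii).

In (iii), $\alpha\ge1$ is necessary, and $\alpha=1$ is attained by the profile $\xi=v$. For $\alpha>1$ the profile is $x^{\alpha-1}\max\{t\sqrt v,v\}$, where $t>0$ is determined by

$$
\alpha=E\max\{t\sqrt V,V\}=tJ(t)+e^{-t^2}.
$$

The right hand side increases from $1$ to $\infty$. We find $w(x)=x^{1-\alpha}J(t)/t$, which is decreasing in $x$. So (4) is equivalent to $J(t)/t\le2-\alpha$, that is, to

$$
(t+1/t)J(t)+e^{-t^2}\le2.
$$

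The left hand side tends to $2$ as $t\downarrow0$ and has derivative $(1-t^{-2})(J(t)-te^{-t^2})$. It therefore decreases on $(0,1)$ and then increases to infinity. The condition is thus $t\le t_*$. □

## 4 Nonconvex classes and heavier smoothing

Without convexity the gradient inequality is lost, and the chi-square ball is replaced by a Kullback–Leibler ball. Its radius $\gamma_k=-E\log V$ is Euler's constant for $k=1$. It is the usual centering constant of log spacings statistics (Ranneby 1984; see Chan et al. 2022 for its use under shape constraints).

**Theorem 2** *Let $k$ be fixed. For any class containing $F_0$, with probability one every weak limit point $Q$ of an estimator satisfies*

$$
\int f_0\log(f_0/q)\le\gamma_k,
$$

*where $q$ is the density of the absolutely continuous part of $Q$. Every $Q\in\mathcal D$ for which the inequality is strict is the almost sure weak limit for some class containing $F_0$.*

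*Proof* By Lemmas 1 and 2(ii), a cell limit of the estimator satisfies $E\log\eta\ge-\gamma_k$. By (6) and Jensen's inequality, $E\log\eta\le\int f_0\log(q/f_0)$. This proves the bound.

For the converse, let $2\Delta=\gamma_k-\int f_0\log(f_0/q)>0$. Partition $[0,1]$ into $l$ intervals of equal length, and let $g_l=Q(B)/F_0(B)$ on each such interval $B$. Let $R_{n,l}$ put mass $g_l(z_j)/\sum_ig_l(z_i)$ at $z_j$. For fixed $l$, almost surely $R_{n,l}\to g_l\,dF_0$ weakly, and

$$
\ell_n(R_{n,l})-\ell_n(F_0)\to E\log g_l(X)+\gamma_k\ge2\Delta
$$

by Jensen's inequality. We can therefore choose $m_1<m_2<\cdots$ with the following property. With probability at least $1-2^{-l}$, for all $m\ge m_l$, the distribution $R_{n,l}$ is within Lévy distance $2/l$ of $Q$ and $\ell_n(R_{n,l})\ge\ell_n(F_0)+\Delta$.

Let $\mathcal F$ consist of $F_0$ and, for all $l$ and $m_l\le m<m_{l+1}$, the distributions with $m$ support points that are within Lévy distance $2/l$ of $Q$. By the Borel–Cantelli lemma, almost surely $\hat F_n\ne F_0$ for large $n$. Since $\ell_n(\hat F_n)>-\infty$, the estimator then has at least $m$ support points. Hence it converges to $Q$. □

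Now let $k$ grow. Jongbloed (2009) showed that this restores consistency for the star-shaped class, and expected the same in other models. Consistency for spacings of growing order is also studied by Ekström et al. (2020). Part (i) below is an elementary bound of this kind. Parts (ii) and (iii) give the exact worst case for convex classes.

**Theorem 3** *Let $k\to\infty$ and $m=n/k\to\infty$. Let $\hat F_n$ maximize $\ell_n$ exactly over a class $\mathcal F\ni F_0$, and put $D_n=\max_{1\le j\le m}|\hat F_n(z_j)-F_0(z_j)|$.*

*(i) For every class, $\sqrt k\,D_n\le\frac12+o_P(1)$. In particular, $\|\hat F_n-F_0\|_\infty\to^P0$.*

*(ii) For every convex class, $\sqrt k\,D_n\le\frac14+o_P(1)$.*

*(iii) There is a convex class, depending only on $F_0$, such that $\sqrt k\,D_n\to^P\frac14$ for every such sequence $k$.*

*Proof* We have $1-F_0(z_m)=O_P(1/n)$ and $\max_j|F_0(z_j)-j/m|=O_P(n^{-1/2})$. In (1), $\theta=1+O_P(n^{-1/2})$. So the empirical distribution of $\sqrt k(V_j-1)$ converges in probability to the standard normal distribution. The moments of the gamma distribution give

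$$
\frac{k^2}m\sum_j(V_j-1)^4(1+V_j^{-3})=O_P(1).\tag{13}
$$

The functions $\rho(v)$ and $(\sqrt v-1)^2$ are bounded by $(v-1)^2/v$. Thus (13) provides the uniform integrability needed to conclude that

$$
\frac km\sum_j\rho(V_j)\to^P\frac12,\qquad\frac km\sum_j(\sqrt{V_j}-1)^2\to^P\frac14,\qquad\frac km\sum_j\frac{(V_j-1)^2}{V_j}\to^P1.\tag{14}
$$

By Jensen's and Pinsker's inequalities, for every $j$,

$$
2(\hat F_n(z_j)-j/m)^2\le-\ell_n(\hat F_n)\le-\ell_n(F_0)=\frac1m\sum_i\rho(V_i)+1-F_0(z_m).
$$

With (14), this proves (i). Uniform consistency follows by monotonicity.

For (ii), put $A_n=m^{-1}\sum_i\sqrt{V_i}$ and $s_j=\sum_{i\le j}\sqrt{V_i}/(mA_n)$. Take $F=F_0$ in (2), and apply the Cauchy–Schwarz inequality to the terms with $i\le j$ and to those with $i>j$. This gives

$$
A_n^{-2}\ge\frac{s_j^2}{\hat F_n(z_j)}+\frac{(1-s_j)^2}{1-\hat F_n(z_j)}\ge1+4(s_j-\hat F_n(z_j))^2,
$$

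with the convention $0/0=0$. By (14),

$$
2(1-A_n)=\frac1m\sum_i(\sqrt{V_i}-1)^2+1-F_0(z_m)=\frac{1+o_P(1)}{4k}.
$$

By (1) and Kolmogorov's maximal inequality, $\max_j|s_j-j/m|=O_P(n^{-1/2})=o_P(k^{-1/2})$. This proves (ii).

For (iii), we work in $L^2(F_0)$. Let $x_0$ be the median of $F_0$ and put $\phi(x)=\operatorname{sign}(x-x_0)$. Take

$$
\mathcal F=\big\{(1+h)\,dF_0:\ h\ge-1,\ \langle h,1\rangle=0,\ \|h\|\le\sqrt2\,\langle h,\phi\rangle\big\}.
$$

These $h$ form a weakly compact convex set, since $\langle h,\phi\rangle\le1$. So a maximizer exists.

Put $y=1/v_n-1$ and $Z=\sqrt k\,y$. A bar denotes $F_0$-averaging over the cells and over $(z_m,1]$. For $F\in\mathcal F$ with $H=\sqrt k\,h$,

$$
k\{\ell_n(F)-\ell_n(F_0)\}=\langle Z,H\rangle-k\int(1+y)\rho(1+\bar h)\,dF_0,\tag{15}
$$

where the integrand is zero on $(z_m,1]$.

We have $\langle Z,1\rangle=0$ and $\|\bar\phi-\phi\|\to^P0$. By (14), $\|Z\|\to^P1$. Since $\int_0^{z_j}y\,dF_0=j/m-F_0(z_j)$, also $\langle Z,\phi\rangle\to^P0$. Finally, (13) gives $\int_0^{z_m}Z^4\,dF_0=O_P(1)$, while $\int_{z_m}^1Z^2\,dF_0\to^P0$. Hence $\|Z1_{B_n}\|\to^P0$ whenever $F_0(B_n)\to^P0$.

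We first bound the maximum of (15) from below. Truncate $Z$ at $\pm k^{1/4}$, project the result on the orthogonal complement of $\{1,\phi\}$, and normalize. This yields a unit vector $Z'$ with $\|Z'-Z\|\to^P0$ and $\sup|Z'|=O_P(k^{1/4})$. With probability tending to one, $H=(\phi+Z')/2$ corresponds to a member of $\mathcal F$. For this choice,

$$
\langle Z,H\rangle\to^P\tfrac12,\qquad\|\bar H\|^2\le\tfrac12,\qquad\sup|h|\to^P0,\qquad\int y\bar H^2\,dF_0\to^P0.
$$

Expanding $\rho$, we find that the maximum of (15) is at least $\frac14-o_P(1)$.

Now let $H$ correspond to the maximizer, and put $t=\langle H,\phi\rangle$ and $s=\langle Z,H\rangle$. Then $t/2=\sqrt k(F_0(x_0)-\hat F_n(x_0))$. Let $I_j$ be the cell containing $x_0$. Since $\|H\|\le\sqrt2\,t$ and $F_0(I_j)\to^P0$, the Cauchy–Schwarz inequality gives

$$
\sqrt k(F_0(z_j)-\hat F_n(z_j))=(1+o_P(1))\,t/2.\tag{16}
$$

So $t$ and $\|H\|$ are $O_P(1)$, by (ii). Moreover $\|H-t\phi\|\le t$, which gives $s\le t+o_P(1)$.

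The set $B_n$ on which $|\bar h|$ or $|y|$ exceeds $k^{-1/4}$ has $F_0(B_n)=O_P(k^{-1/2})$. Put $H'=\bar H1_{B_n^c}$. The last term of (15), including the factor $k$, is at least $(1-o(1))\|H'\|^2/2$. We also have $\langle H',Z\rangle=s+o_P(1)$ and $\langle H',\phi\rangle=t+o_P(1)$. Since $Z$ and $\phi$ are asymptotically orthonormal, $\|H'\|^2\ge s^2+t^2-o_P(1)$. Consequently,

$$
\tfrac14\le s-\tfrac12(s^2+t^2)+o_P(1)\le\tfrac14-\tfrac12(s-\tfrac12)^2-\tfrac12(t-\tfrac12)^2+o_P(1).
$$

Thus $t\to^P\frac12$. Together with (16) and (ii), this proves (iii). □

## 5 Discussion

The inconsistency of the spacings estimator of a star-shaped distribution is one instance of a phenomenon whose extent can be measured exactly. A large class allows the estimator to gain likelihood by adapting to the random lengths of the cells, and this gain can outweigh a systematic error. The number $\kappa_k^{-1/2}=E\sqrt V$ is the limiting Hellinger affinity between the uniform density and its spacings histogram. Theorem 1 shows that this single number determines which absolutely continuous limits convex classes can produce. For uniform data and $k=1$, the star-shaped class has an asymptotic error of about $0.115$. That is less than half of the largest possible error, which already occurs for a class containing all convex distribution functions.

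The upper bounds hold for every class of the stated type. They apply, for instance, to the convex model in which one observes the maximum of a variable of interest and an independent variable with a known distribution, provided the sampling density is positive on $[0,1]$. Theorems 2 and 3(i) need no convexity, and so also cover classes with increasing failure rate average. The classes that attain the bounds are constructed for the purpose, and they depend on $F_0$ and on the prescribed limit.

Two questions remain. Theorem 1(i) covers limit points with a singular part, but we have proved the converse only for absolutely continuous limits. Also, the spacings histogram is only one way to smooth the empirical distribution, and the same question can be asked of other maximum smoothed likelihood estimators (Eggermont and LaRiccia 2001). We expect that, when the smoothing is at scale $1/n$, the corresponding Hellinger affinity again determines the possible limits. We have not proved this.
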